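# When feedback can remove the dead time of an input-dependent hydraulic delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study plants fed through one plug-flow pipe whose flow rate depends on the input. With a fixed delay, no controller can react in less than the dead time. We show that a hydraulic delay need not impose this limit. Once the pipe has been filled, a causal algorithm can make the outlet follow an unannounced command, in the sense of time integrals. For compact input sets, we characterize the compact convex sets of commands for which this is possible. Near an interior steady value, the only obstructions are explicit balance laws.

Two closed-loop results follow. First, suppose that inputs are unconstrained and that the flow is bounded away from zero and not constant near the set-point. Then every forward complete control-affine plant that is globally robustly stabilizable without delay remains so through a pipe of any volume, using a controller whose switching rate grows with time. Second, consider a stabilizable linear plant with growth rate $\lambda>0$, semisimple dominant modes and nonzero flow gradient. Under disturbances of small size $\delta$, and with a freely chosen initial condition, its optimal worst-case average quadratic cost has order $\min(\delta^2e^{2\lambda D},\delta)$. This holds uniformly for nominal delays $D$ bounded away from zero.

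*Keywords:* Optimal control, hydraulic delays, dead-time limitations, robust stabilization, vibrational control.

## 1. INTRODUCTION

Transport through pipes is a common source of dead time in process control. When the flow rate is manipulated, the delay depends on the input through an integral relation. Clerget et al. (2018) gave an algorithm for the open-loop optimization of such systems, and Clerget and Petit (2021) proved its convergence in detail. The first of these papers ends by asking about the closed loop.

Closed-loop designs for these systems have mostly adapted the predictor used for fixed delays, see Artstein (1982). Bresch-Pietri et al. (2014) stabilize a class of linear plants locally, under a condition on the gain. Bekiaris-Liberis et al. (2024) treat a nonlinear microfluidic model. For other transport laws, Bekiaris-Liberis and Krstic (2018) obtain a local result for quasilinear transport, and Li et al. (2026) obtain a global one when the speed depends on the plant state. A predictor compensates only what can be predicted. With a fixed delay, a disturbance acts unopposed during one dead time, which limits the performance of every controller, *cf.* Åström (1970).

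In this paper, we determine when the dependence on the input removes this limit. A change of flow rate is felt at the outlet at once. It does not alter the outlet value of a uniformly filled pipe, so it disappears in the linearization at a steady state. If the pipe holds an oscillating pattern, however, the flow decides how long each value stays at the outlet. The difficulty is that the input which reads the pattern also writes the next one, and the pattern must remain usable forever, whatever the commands.

Several ingredients are classical. Cumulated volume is used as a time scale by Zenger and Niemi (2009). Measures with matching marginals describe open-loop chattering under fixed delays in Rosenblueth and Vinter (1991). The use of oscillations to gain control authority underlies vibrational control (Meerkov (1980)) and the return method (Coron (2007)). Michiels et al. (2005) stabilize systems by a prescribed fast modulation of a delay. Our encoding of commands in the relative sign of two waveforms is the differential phase-shift keying of communication engineering. To our knowledge, the removal of the dead time and the four theorems below are new.

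We begin by stating the problem. We then design the algorithm and give necessary and sufficient conditions for it to exist (Theorems 4 and 6). Next, we prove global robust stabilization (Theorem 11) and find the order of the optimal closed-loop cost (Theorem 14). Finally, we work out examples, including the benchmark plant of Clerget et al. (2018).

## 2. NOTATIONS AND PROBLEM STATEMENT

Let $\ell>0$ be the volume of the pipe and $\phi(u)>0$ the flow rate. The input is $u(t)\in U\subset\mathbb R^p$, and the outlet value is $y(t)\triangleq u(r_u(t))$, where

$$\int_{r_u(t)}^t\phi(u(\theta))\,d\theta=\ell \tag{1}$$

Set $\tau\triangleq1/\phi$. Let $s\mapsto t(s)$ be the inverse of the cumulated volume $t\mapsto\int_0^t\phi(u)$, and let $w(s)\triangleq u(t(s))$. Then

$$dt=\tau(w(s))\,ds,\qquad y(t(s))=w(s-\ell) \tag{2}$$

The initial content $w_0$ is the restriction of $w$ to $[-\ell;0)$. We call $I_j\triangleq[t(j\ell);t((j+1)\ell)]$ the $j$-th *pass*.

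A map between measurable signals is *causal* if arguments that agree a.e. on $[0;t]$ have images that agree a.e. on $[0;t]$. The marginals of a measure $\pi(du,dy)$ on $U^2$ are written $\pi^u$ and $\pi^y$. The letters $c,C$ denote positive constants that may change from line to line.

We consider plants of the form

$$\dot x=f(x,d)+G(x)\,g(u,y)$$

where $d$ is a disturbance. The main case is $g(u,y)=y$. As usual for chattering controls, we measure errors on $g(u,y)$ through time integrals. Until the end of Section 3, we make the following assumption.

*Assumption 1.* $U$ is compact, and $\phi:U\to(0;\infty)$ and $g:U^2\to\mathbb R^n$ are continuous.

*Definition 2.* A nonempty compact convex set $K\subset\mathbb R^n$ is *instantly reachable* if, for every $\eta>0$, there is a causal map $v\mapsto u$ such that, for every measurable command $v:\mathbb R_+\to K$,

$$\Big|\int_{t_1}^{t_2}\big(g(u,y)-v\big)\,dt\Big|\le\eta\,(1+t_2-t_1),\qquad t(\ell)\le t_1\le t_2 \tag{3}$$

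The command in (3) is neither delayed nor known in advance.

**Problem statement :** Determine the instantly reachable sets, and the consequences for stabilization and for the optimal closed-loop cost.

## 3. ALGORITHM DESIGN

Take first $g=y$ and two values $a,b\in U$ with $\tau(a)\ne\tau(b)$. Divide the content of the pipe into small cells, each filled half with $a$ and half with $b$. While a cell leaves the pipe, we may copy it to the inlet, or copy it with $a$ and $b$ exchanged. By (2), the time average of $y$ is then, respectively,

$$\frac{a\tau(a)+b\tau(b)}{\tau(a)+\tau(b)}\qquad\text{or}\qquad\frac{a\tau(b)+b\tau(a)}{\tau(a)+\tau(b)} \tag{4}$$

These averages differ, and the choice between them is made when the cell reaches the outlet. In both cases, the new cell is again half $a$ and half $b$.

In general, the composition of the new cell may have to depend on the command. Define

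$$H_v(u,y)\triangleq\big(g(u,y)-v\big)\,\tau(u)$$

*Definition 3.* A nonempty set $\mathcal R$ of probability measures on $U$ is *$K$-renewable* if, for all $\mu\in\mathcal R$ and $v\in K$, there is a probability measure $\pi$ on $U^2$ with

$$\pi^y=\mu,\qquad\pi^u\in\mathcal R,\qquad\int H_v\,d\pi=0 \tag{5}$$

This is a robust invariance property in the sense of Bertsekas (1972), imposed on compositions.

Given such a set and a small $\varepsilon\in(0;\ell\min\tau]$, choose a finite set $F\subset U$ and a Borel map $q:U\to F$ such that

$$|H_v(q(u),q(y))-H_v(u,y)|\le\varepsilon\qquad\forall\,v\in K,\ (u,y)\in U^2$$

Choose integers $M\ge|F|^2/\varepsilon$ and $N$ such that $h\triangleq\ell/N\le\varepsilon^2$. Cell $j$ is the volume interval $[jh;(j+1)h)$. It is divided into $M$ equal slots, on each of which $w$ takes one value in $F$. A cell *carries* $\mu$ if every $a\in F$ fills at least $\lfloor M\mu(q^{-1}(a))\rfloor$ slots.

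Fill cells $0,\dots,N-1$ so that they carry a fixed element of $\mathcal R$, which is their label. For $j\ge N$, apply the following algorithm at time $t_j\triangleq t(jh)$:

- Compute $v_j\triangleq\bar v(t_j)\in K$, where $\bar v(t)\triangleq\varepsilon^{-1}\int_{t-\varepsilon}^tv$.
- Choose $\pi$ satisfying (5) for $v_j$ and for the label $\mu$ of cell $j-N$. Set $\pi_{ab}\triangleq\pi(q^{-1}(a)\times q^{-1}(b))$.
- For all $a,b\in F$, write $a$ in $\lfloor M\pi_{ab}\rfloor$ of the slots during which the outlet is $b$.
- Fill the other slots so that cell $j$ carries $\pi^u$, and label it $\pi^u$.

The third step is possible because $\sum_a\lfloor M\pi_{ab}\rfloor\le\lfloor M\sum_a\pi_{ab}\rfloor$. The fourth is possible because $\sum_b\lfloor M\pi_{ab}\rfloor\le\lfloor M\sum_b\pi_{ab}\rfloor$, and these last numbers add up to at most $M$.

*Theorem 4.* Under Assumption 1, a nonempty compact convex set $K$ is instantly reachable if and only if a $K$-renewable set exists. In particular, the property does not depend on $\ell$. When it holds, (3) is achieved for each $\eta$ with finitely many input values and a positive minimal time between switchings.

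**Proof.** *Sufficiency.* Run the algorithm. At most $|F|^2$ slots are left after the third step. Hence, by (2) and (5),

$$\Big|\int_{t_j}^{t_{j+1}}(g(u,y)-v_j)\,dt\Big|=\Big|\int_{jh}^{(j+1)h}H_{v_j}(w(s),w(s-\ell))\,ds\Big|\le C\varepsilon h$$

A cell lasts between $h\min\tau$ and $h\max\tau$. The function $\bar v$ is $(C/\varepsilon)$-Lipschitz, so $|\bar v-v_j|\le C\varepsilon$ on $[t_j;t_{j+1}]$. The integral of $\bar v-v$ over any interval has norm at most $C\varepsilon$. Incomplete cells at the ends of an interval contribute at most $Ch$. Summing gives (3) with $\eta=C\varepsilon$, where $C$ is independent of $\varepsilon$.

*Necessity.* For each integer $k\ge1/\ell$, take a causal map satisfying (3) with $\eta=k^{-2}$. Let $\mathcal R_k$ be the set of laws of $w(s)$, with $s$ uniform on $[j\ell;j\ell+1/k]$, over all $j\ge0$ and all commands.

Let $\mu\in\mathcal R_k$ arise from an index $j$ and some command, and let $v\in K$. Replace the command by the constant $v$ after time $t((j+1)\ell)$. By causality, $w$ is unchanged on $[0;(j+1)\ell]$. Let $\pi$ be the new law of $(w(s+\ell),w(s))$, with $s$ uniform on $[j\ell;j\ell+1/k]$. Then $\pi^y=\mu$ and $\pi^u\in\mathcal R_k$. Moreover, (2) and (3) give

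$$\Big|\int H_v\,d\pi\Big|\le k\cdot k^{-2}(1+\max\tau)$$

Let $\mathcal R$ be the set of weak limits of sequences $\mu_i\in\mathcal R_{k_i}$ with $k_i\to\infty$. It is nonempty by compactness. Given such a sequence and $v\in K$, any cluster point of the corresponding measures $\pi_i$ satisfies (5). ∎

*Remark 5.* The slot volume $h/M$ need not decrease as $\ell$ grows. Suppose that the true outlet is an average of the values $w(s-\sigma)$ over $|\sigma-\ell|\le\varsigma$, which models bounded dispersion or an error on $\ell$. It then differs from $y$ only within volume $\varsigma$ of a slot boundary. If $g$ extends to a bounded function on $U\times\operatorname{conv}U$, (3) persists with $\eta+C\varsigma M/h$ in place of $\eta$. The tolerated spread is small, but it is independent of the mean transit volume.

We now turn Theorem 4 into an explicit local test. Let $\mathcal S$ be the set of *steady values*, *i.e.* of those $v$ for which $\int H_v\,d\pi=0$ for some probability measure with $\pi^u=\pi^y$.

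*Theorem 6.* Under Assumption 1, a point $v$ is interior to some instantly reachable set if and only if both of the following hold:

(i) $v$ is interior to $\mathcal S$;

(ii) there are no $\alpha\in\mathbb C^n\setminus\{0\}$, $z\in\mathbb C$ with $|z|\le1$, and continuous $\psi:U\to\mathbb C$ satisfying the balance law

$$\alpha^T\big(g(u,y)-v\big)=\phi(u)\,\psi(y)-z\,\phi(u)\,\psi(u)\qquad\forall(u,y)\in U^2 \tag{6}$$

The right-hand side of (6) is the flux of $\psi$ leaving the pipe, minus $z$ times the flux entering it. Condition (ii) is thus a minimum-phase condition, and $z=0$ corresponds to a true dead time.

**Proof.** *Necessity.* Let $v$ be interior to $K$, and let $\mathcal R$ be $K$-renewable. Iterating (5) with a fixed command gives measures with $\pi_{j+1}^y=\pi_j^u$. Any cluster point of their Cesàro means has equal marginals. Thus $K\subset\mathcal S$, which gives (i).

Suppose that (6) holds, *i.e.* $\alpha^TH_v=\psi(y)-z\psi(u)$. Choose $e\in\mathbb R^n$ with $v\pm e\in K$ and $\alpha^Te\neq0$. Let $\mu\in\mathcal R$, and let $\pi$ satisfy (5) for the command $v\pm e$. Then

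$$z\int\psi\,d\pi^u=\int\psi\,d\mu\mp\alpha^Te\int\tau(u)\,d\pi$$

The sign can be chosen, from $\mu$ alone, so that the cross term in the squared modulus of the right-hand side is nonnegative. Since $|z|\le1$,

$$\Big|\int\psi\,d\pi^u\Big|^2\ge\Big|\int\psi\,d\mu\Big|^2+|\alpha^Te|^2(\min\tau)^2$$

Iterating contradicts the boundedness of $\psi$. This gives (ii).

*Sufficiency.* Fix $o\in U$. Choose a finite set $F\subset U$ containing $o$ such that the vectors

$$\big(H_v(u,y)-H_v(o,y),\ H_v(o,u)-H_v(o,o)\big)\in\mathbb R^{2n}$$

have the same span over $F^2$ as over $U^2$.

Let $\pi_F$ be the uniform probability on $F^2$, and set $e_F=\int H_v\,d\pi_F$. By (i), $v-\varepsilon e_F\in\mathcal S$ for small $\varepsilon>0$. The associated measure $\pi'$ satisfies $\int H_v\,d\pi'=-\varepsilon e_F\int\tau\,d\pi'$. A convex combination of $\pi_F$ and $\pi'$ therefore gives a probability $\pi_0$ that has equal marginals, charges every point of $F^2$, and satisfies $\int H_v\,d\pi_0=0$.

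Let $E_1$ and $E_2$ be the spaces of signed measures of total mass zero on $F$ and on $F^2$. Consider the real matrix pencil

$$\Pi(z):E_2\to E_1\times\mathbb R^n,\qquad\Pi(z)\zeta\triangleq\Big(\zeta^y-z\zeta^u,\ \int H_v\,d\zeta\Big)$$

We claim that its complexification is onto for $|z|\le1$. A linear form vanishing on its range consists of $\alpha\in\mathbb C^n$ and a function $\psi$ on $F$, defined up to a constant, such that $k\triangleq\alpha^TH_v$ equals $\psi(y)-z\psi(u)$ plus a constant on $F^2$. This implies

$$k(u,y)-k(o,y)+z\big(k(o,u)-k(o,o)\big)=0$$

on $F^2$, and hence on $U^2$ by the choice of $F$. With $\tilde\psi\triangleq k(o,\cdot)$, we obtain on $U^2$

$$k(u,y)=\tilde\psi(y)-z\tilde\psi(u)+z\,k(o,o)$$

If $z\neq1$, the last term can be absorbed in $\tilde\psi$. If $z=1$, integration against $\pi_0$ shows that it vanishes. By (ii), $\alpha=0$. Then $\psi$ is constant, which proves the claim.

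Write $\Pi$ in Smith form (Kailath (1980)): $\Pi=P_1[\Delta\ \ 0]P_2$, where $P_1,P_2$ are unimodular real polynomial matrices and $\Delta$ is diagonal. By the claim, $\det\Delta$ has no zero in the closed unit disc. So $\Pi$ has a real rational right inverse with no pole there. Expand its restriction to $\{0\}\times\mathbb R^n$ as $\sum_i\Xi_iz^i$, with $\sum_i\|\Xi_i\|<\infty$.

For vectors $e_0,e_1,\dots\in\mathbb R^n$, the measures $\zeta_j\triangleq\sum_{i\le j}\Xi_{j-i}e_i$ satisfy

$$\zeta_{j+1}^y=\zeta_j^u,\qquad\int H_v\,d\zeta_j=e_j$$

There is $r>0$, independent of $j$, such that $\pi_0+\zeta_j$ is a probability whenever all $|e_i|\le r$. Let $\mathcal R$ be the set of marginals $(\pi_0+\zeta_j)^u$ over all such finite sequences.

Take $\mu\in\mathcal R$, generated by $e_0,\dots,e_j$, and let $|v'-v|\le r/\max\tau$. The affine map

$$e_{j+1}\mapsto(v'-v)\int\tau(u)\,d(\pi_0+\zeta_{j+1})$$

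sends the closed ball of radius $r$ into itself, so it has a fixed point. For this choice, $\pi=\pi_0+\zeta_{j+1}$ satisfies (5) for $\mu$ and $v'$. By Theorem 4, the ball of radius $r/\max\tau$ about $v$ is instantly reachable. ∎

*Corollary 7.* Under Assumption 1, let $g(u,y)=y$. If $\phi$ is not constant, every interior point of $\operatorname{conv}U$ has an instantly reachable neighbourhood. If $\phi$ is constant, every instantly reachable set is a single point.

**Proof.** Measures on the diagonal of $U^2$ show that $\mathcal S=\operatorname{conv}U$. Divide (6) by $\phi(u)$ and take differences in both variables:

$$(\tau(u)-\tau(u'))\,\alpha^T(y-y')=0\qquad\forall u,u',y,y'\in U$$

If $\phi$ is not constant and $\operatorname{conv}U$ has interior points, this forces $\alpha=0$. If $\phi$ is constant, (5) forces every $v\in K$ to be the mean of $\mu$. ∎

## 4. GLOBAL ROBUST STABILIZATION

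We now take $U=\mathbb R^p$ and

$$\dot x=f(x,d(t))+G(x)\,u(r_u(t)),\qquad x\in\mathbb R^m \tag{7}$$

where $d$ is an unknown measurable signal with values in a compact set $\mathcal D$.

*Assumption 8.* $\phi$ is continuous, $\phi\ge\phi_{\min}>0$, and $\phi$ is not constant on any neighbourhood of $0$.

*Assumption 9.* $f$ is continuous and locally Lipschitz in $x$, uniformly in $d$, with $f(0,d)=0$. $G$ is locally Lipschitz. Solutions of $\dot x=f(x,d)+G(x)y$ are bounded on bounded time intervals, uniformly over $d$ and over bounded sets of initial states and signals $y$. There are a continuous $\kappa$ with $\kappa(0)=0$ and a proper positive definite $W\in C^2$ such that

$$\nabla W(x)\big(f(x,d)+G(x)\kappa(x)\big)<0\qquad\forall x\ne0,\ d\in\mathcal D$$

For locally Lipschitz $\kappa$, such a $W$ exists whenever the delay-free loop is globally asymptotically stable uniformly in $d$ (Lin et al. (1996)). For $u$ to tend to zero, the stored pattern must be allowed to fade.

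*Lemma 10.* Under Assumption 8, there is $\gamma\in\mathcal K_\infty$ with the following property. Let $\ell$, $\rho_0\ge\rho_1\ge\dots$ and $\eta_1,\eta_2,\dots$ be positive numbers. There is a causal map $v\mapsto u$, defined for commands with $|v|\le\rho_j$ on $I_j$, such that $|u|\le\gamma(\rho_j)$ on $I_j$ and

$$\max_{t\in I_j}\Big|\int_{t(j\ell)}^t(y-v)\Big|\le\eta_j\qquad\forall j\ge1$$

The input is piecewise constant, and is decided from past data at finitely many instants in each pass.

**Proof.** Let $M=2p+2$ and $\omega(R)=\max_{|a|\le R}|\tau(a)-\tau(0)|$. Let $\gamma$ be the inverse of the $\mathcal K_\infty$ function $R\mapsto\phi_{\min}R\,\omega(R)/M^2$. Set $R_j=\gamma(\rho_j)$, and let $a_j$ attain the maximum defining $\omega(R_j)$.

A cell of pass $j$ has volume $h_j$ and consists of $M$ equal slots. With $(e_i)$ the canonical basis, the slots hold

$$R_je_1,\ -R_je_1,\ \dots,\ R_je_p,\ -R_je_p,\ -a_j/2,\ \text{and either }a_j\text{ or }0$$

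The cell is called *on* or *off* according to this last value. Writing it takes time $h_j(\bar\tau_j\pm\Delta_j)$, where $\Delta_j=(\tau(a_j)-\tau(0))/(2M)$ and $\bar\tau_j\le1/\phi_{\min}$.

In pass $0$, on and off cells alternate, and $\ell$ is a multiple of $h_{-1}\triangleq2h_0$. For $j\ge1$, set $h_j=h_{j-1}/(2n_jM)$, with $n_j$ an integer. Thus $2n_j$ new cells are written while one old slot leaves.

When an old cell reaches the outlet, choose $k\in\mathbb Z^p$ with $|k_i|\le n_j$. The number of on cells written is $n_j\pm k_i$ while the slot $\pm R_{j-1}e_i$ leaves, and $n_j$ for each of the last two slots. The slot $\pm R_{j-1}e_i$ then lasts $(h_{j-1}/M)(\bar\tau_j\pm\Delta_jk_i/n_j)$. Hence the old cell always lasts $h_{j-1}\bar\tau_j$, and the time average of $y$ over it is

$$\beta_j\frac{k}{n_j}\pm\frac{a_{j-1}}{2M},\qquad\beta_j\triangleq\frac{2R_{j-1}\Delta_j}{M\bar\tau_j} \tag{8}$$

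The sign is $+$ if the old cell is on. Since $R_{j-1}\ge R_j$, we have $|\beta_j|\ge\rho_j$.

Choose $k$ so that $\beta_jk/n_j$ is nearest to the average of $v$ while the previous old cell was leaving. Take $k=0$ for the first cell of a pass. Exactly half of the cells of pass $j-1$ are on in each consecutive group of volume $h_{j-2}$. The last term of (8) therefore cancels over each group.

It follows that the integrated error on $I_j$ is at most $C_j(h_{j-2}+1/n_j)$, where $C_j$ does not depend on the cell volumes. It suffices to take $h_0$ small and then each $n_j$ large. ∎

*Theorem 11.* Under Assumptions 8 and 9, for every $\ell>0$, there are a causal controller for (7) and a function $\beta\in\mathcal{KL}$ such that

$$|x(t)|+\|u\|_{L^\infty([r_u(t);t])}\le\beta\big(|x(0)|+\|w_0\|_\infty,\ t\big) \tag{9}$$

for all $t\ge0$, all bounded initial data and all $d$. The controller counts passes and is initialized from $|x(0)|+\|w_0\|_\infty$. After that, its only measurement is the delay-free feedback $\kappa(x(t))$.

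**Proof.** For zero initial data, take $u=0$. Otherwise, round $|x(0)|+\|w_0\|_\infty$ up to an integer power of two, denoted $\varrho$. Each pass lasts at most $\ell/\phi_{\min}$. Therefore $W(x)\le b(\varrho)$ on $I_0$, whatever the input, for some positive nondecreasing function $b$. By Gronwall's lemma, we can take $b(\varrho)\to0$ as $\varrho\to0$.

Set $b_0=b_1=b(\varrho)$, and define recursively

$$\rho_j=b_j+\max_{W\le2b_j}|\kappa|,\qquad m_j=\min_{b_j/2\le W\le2b_j,\ d\in\mathcal D}-\nabla W\,(f+G\kappa)$$

$$\varepsilon_j=\tfrac14\min(b_j,T_*m_j),\qquad b_{j+1}=b_j-\varepsilon_j\quad(j\ge1)$$

Here $T_*=\ell/\max_{|u|\le\gamma(\rho_0)}\phi(u)$ is a lower bound on the duration of a pass. If $b_j$ had a positive limit, $\varepsilon_j$ would be bounded away from zero. So $b_j$ and $\rho_j$ decrease to $0$.

Apply Lemma 10 to the command $\kappa(x)$, saturated at norm $\rho_j$ on $I_j$. Suppose that $W\le b_j$ at the start of $I_j$, with $j\ge1$. As long as $W\le2b_j$, the saturation is inactive, and

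$$W(x(t_2))-W(x(t_1))=\int_{t_1}^{t_2}\nabla W\,(f+G\kappa)\,dt+\int_{t_1}^{t_2}\nabla W\,G\,(y-v)\,dt$$

The function $t\mapsto\nabla W(x(t))G(x(t))$ is bounded and Lipschitz, with constants independent of the numbers $\eta_i$. Integration by parts bounds the last integral by $C_j'\eta_j$. Choose $\eta_j\le\varepsilon_j/C_j'$. Then $W\le b_j+\varepsilon_j<2b_j$ on all of $I_j$.

If $W\ge b_j/2$ throughout $I_j$, its final value is at most $b_j-T_*m_j+\varepsilon_j\le b_{j+1}$. Otherwise, its final value is at most $b_j/2+\varepsilon_j\le b_{j+1}$. By induction, $W\le2b_j$ and $|u|\le\gamma(\rho_j)$ on every $I_j$.

The left-hand side of (9) is thus bounded by a nondecreasing function of $\varrho$ that tends to $0$ with $\varrho$. For each $\varrho$, it tends to $0$ uniformly as $t\to\infty$. A compact subset of $(0;\infty)$ contains finitely many values of $\varrho$, so the convergence is uniform on bounded sets of initial data. Uniform stability and uniform attractivity give (9). ∎

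*Remark 12.* The last condition of Assumption 8 cannot be dropped. Let $\phi$ be constant near $0$, let $D=\ell/\phi(0)\ge3$, and take $\dot x=d(t)x+y$ with $\mathcal D=[0;2]$. If (9) held, small initial data would keep the delay equal to $D$.

From any past up to a time $t_0$, the disturbance can produce the two continuations $\dot x_\pm=x_\pm\pm|x_\pm|+y$, with the same $y$ until $t_0+D$. Their difference satisfies $\dot\Delta=\Delta+|x_+|+|x_-|$. With $t_1=t_0+D-1$, one of them therefore has

$$\int_{t_1}^{t_1+1}|x_\pm|\,dt\ge\tfrac12e^{D-2}\Delta(t_0+1)$$

Follow that continuation until $t_1$ and branch again. The difference after unit time is multiplied by at least $e/2>1$. It is positive for $t_0=0$ and $x(0)\neq0$, so repeating this step contradicts (9).

## 5. OPTIMAL CLOSED-LOOP COST

Oscillations have a price when the input and its derivative are penalized, as in Clerget et al. (2018). Consider

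$$\dot x=Ax+B\,u(r_u(t))+d(t),\qquad x\in\mathbb R^m,\quad|d(t)|\le\delta$$

$$J\triangleq\limsup_{T\to\infty}\frac1T\int_0^T|x|^2+|u|^2+\tfrac12\dot u^TP\dot u\ dt$$

with $P$ positive semidefinite. A *strategy* consists of an initial condition $(x(0),w_0)$ and a causal map $d\mapsto u$, where $u$ is locally absolutely continuous with values in $U$. Define

$$V(\delta,\ell)\triangleq\inf_{\text{strategies}}\ \sup_{\|d\|_\infty\le\delta}J$$

The initial condition is left to the designer because $V$ measures sustained operation.

*Assumption 13.* $U$ is a compact neighbourhood of $0$. The function $\phi$ is positive and $C^2$ near $U$, and $\nabla\phi(0)\ne0$. The pair $(A,B)$ is stabilizable. The largest real part $\lambda$ of the eigenvalues of $A$ is positive, and the eigenvalues with this real part are semisimple.

*Theorem 14.* Under Assumption 13, for every $D_0>0$, there are $c,C,\delta_0>0$ such that, whenever $0<\delta\le\delta_0$ and $D\triangleq\ell/\phi(0)\ge D_0$,

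$$c\,\min\big(\delta^2e^{2\lambda D},\ \delta\big)\le V(\delta,\ell)\le C\,\min\big(\delta^2e^{2\lambda D},\ \delta\big) \tag{10}$$

**Proof.** By changing the units of time and volume, we may assume that $\phi(0)=1$ and $D=\ell\ge2$. No constant below depends on $\ell$ or $\delta$. Writing $X(s)=x(t(s))$, we have

$$X'=\tau(w(s))\big(AX+Bw(s-\ell)+d\big),\qquad|\tau(w)-1|\le C|w| \tag{11}$$

Since $\tau$ is bounded above and below, averages in time and in volume are comparable. Set $\Gamma=e^{\lambda\ell}$, and note that $\|e^{A\sigma}\|\le Ce^{\lambda\sigma}$ for $\sigma\ge0$.

*Step 1: a predictor gives $V\le C\Gamma^2\delta^2$ when $\Gamma^2\delta$ is small.* Write (11) as $X'=AX+Bw(s-\ell)+\tilde d$, where

$$|\tilde d|\le C\delta+C|w(s)|\big(|X(s)|+|w(s-\ell)|\big)$$

Start from zero data. Choose $L$ such that $A+BL$ is Hurwitz, and apply

$$w=LZ,\qquad Z(s)\triangleq e^{A\ell}X(s)+\int_{s-\ell}^se^{A(s-\sigma)}Bw(\sigma)\,d\sigma$$

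On each pass, $(s,X,Z)$ solves a locally Lipschitz Carathéodory equation in $t$, so the loop is well posed. With all signals zero for $s<0$,

$$Z'=(A+BL)Z+e^{A\ell}\tilde d,\qquad X(s)=Z(s-\ell)+\int_{s-\ell}^se^{A(s-\sigma)}\tilde d\,d\sigma$$

Thus $|X|+|w|+|w'|\le C\Gamma\sup_{[0;s]}|\tilde d|$. The continuous function $\nu(s)=\max_{[0;s]}(|X|+|w|)$ therefore satisfies $\nu\le C_1\Gamma(\delta+\nu^2)$ and $\nu(0)=0$.

If $4C_1^2\Gamma^2\delta<1$, then $\nu$ never reaches $2C_1\Gamma\delta$, which is less than $\sqrt\delta$. So $w$ stays in $U$ for small $\delta_0$, $|\tilde d|\le C\delta$, and $J\le C\Gamma^2\delta^2$.

*Step 2: a stored oscillation gives $V\le C\delta$ for all $\ell\ge2$.* Choose a basis $b_1,\dots,b_p$ of $\mathbb R^p$ with $\nabla\tau(0)b_i=1$ for all $i$. Let $h_0$ be a small constant, fixed below. Choose $h\in[h_0/2;h_0]$ such that $N=\ell/(ph)$ is an integer. Set $R=\sqrt{\delta/h}$. For $\delta_0$ small in terms of $h_0$, we have $R\le h$.

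Fix a subspace of $C_c^\infty(0;1)$ of dimension $m+1$. The matrices $e^{-At}$ span a space of dimension at most $m$, so this subspace contains a function $\psi$ with

$$\int_0^1\psi^2\,d\theta=1,\qquad\int_0^1e^{-Ah\theta}\psi(\theta)\,d\theta=0 \tag{12}$$

By equivalence of norms, $\|\psi\|_{C^1}$ is bounded independently of $h$.

A cell now has $p$ slots of volume $h$. In slot $i$ of cell $j$, parametrized by $\theta\in[0;1]$, write

$$w=R\,\epsilon_{j,i}\,\psi(\theta)\,b_i,\qquad\epsilon_{j,i}=\sigma_{j,i}\,\epsilon_{j-N,i}$$

where the signs $\sigma_{j,i}=\pm1$ are chosen at the start of cell $j$. Take $x(0)=0$, and an initial content of this form with all $\epsilon_{j,i}=1$. The input stays in $U$ for small $\delta_0$.

The time elapsed within a slot is $T(\theta)=h\theta+O(hR)$. Hence

$$e^{-AT(\theta)}\tau(w)=e^{-Ah\theta}+R\,\epsilon_{j,i}\,\psi(\theta)\,I+O(hR)$$

The outlet is $R\epsilon_{j-N,i}\psi(\theta)b_i$. By (12),

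$$\int_{\text{slot}}e^{-AT}B\,y\,dt=hR^2\big(\sigma_{j,i}Bb_i+O(h)\big)$$

The disturbance contributes $O(h\delta)=O(h^2R^2)$. Let $\xi_j=X(jph)/R^2$. For $|\xi_j|\le1$, variation of constants over $p$ slots gives

$$\xi_{j+1}=\xi_j+h\Big(pA\xi_j+\sum_i\sigma_{j,i}Bb_i\Big)+O(h^2) \tag{13}$$

The implied constants are independent of $h$.

By stabilizability, the Riccati equation

$$p(A^TQ+QA)-\sum_iQBb_ib_i^TB^TQ=-I$$

has a positive definite solution $Q$. Set $k_i=\xi_j^TQBb_i$, and choose $\sigma_{j,i}$ so that $\sigma_{j,i}k_i=-|k_i|$. Fix an ellipsoid $\{\xi^TQ\xi\le q_0\}$, with $q_0>0$, on which $|\xi|\le1$ and all $|k_i|\le2$. On it, (13) gives

$$\begin{aligned}\xi_{j+1}^TQ\xi_{j+1}&\le\xi_j^TQ\xi_j+h\Big(-|\xi_j|^2+\sum_i(k_i^2-2|k_i|)\Big)+Ch^2\\&\le(1-h/\|Q\|)\,\xi_j^TQ\xi_j+Ch^2\end{aligned}$$

Fix $h_0$ so small that the ellipsoid is invariant. Then $|X|+|w|+|w'|\le CR$ at all times, and $J\le C\delta$. Steps 1 and 2 together give the upper bound in (10).

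*Step 3: the lower bound.* Fix any strategy. Choose a unit vector $\chi\in\mathbb C^m$ with $\chi^*A=\Lambda\chi^*$ and $\operatorname{Re}\Lambda=\lambda$, and a real unit vector $d_0$ with $\chi^*d_0\ne0$.

For a sequence of signs $(\epsilon_k)$, let $d=\delta\epsilon_kd_0$ while $k\le s<k+1$. This defines a signal of time recursively: after $t(k)$, hold the new value until the cumulated volume reaches $k+1$. Causality makes the definition consistent.

Set

$$\ell_*=\min\Big(\ell,\ \frac{\log(1/\delta)}{2\lambda}\Big),\qquad\mathcal E=\delta^2e^{2\lambda\ell_*}=\min(\Gamma^2\delta^2,\delta)$$

For small $\delta_0$, we have $\ell_*\ge2$. For integers $k\ge\ell$, define

$$Y_k=\int_0^{\ell_*}\frac{|w(k+\sigma)|^2+|w(k+\sigma-\ell)|^2}{(1+\sigma)^2}\,d\sigma+\int_{\ell_*-1}^{\ell_*}|X(k+\sigma)|^2\,d\sigma$$

We claim that there is a constant $a\in(0;1]$ such that two sign sequences differing only in $\epsilon_k$ cannot both give $Y_k\le a\mathcal E$.

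Suppose that $Y_k\le a\mathcal E$, and let $T(\sigma)=t(k+\sigma)-t(k)$. For $\sigma\le\ell_*$, the Cauchy–Schwarz inequality gives

$$|T(\sigma)-\sigma|\le C(1+\sigma)^{3/2}\sqrt{a\mathcal E}$$

This is at most $1$ for small $\delta_0$, since $\mathcal E\le\delta$ and $\ell_*\le C\log(1/\delta)$. Consequently,

$$\big|e^{-\Lambda T(\sigma)}\tau(w(k+\sigma))-e^{-\Lambda\sigma}\big|\le Ce^{-\lambda\sigma}\Big(|w(k+\sigma)|+(1+\sigma)^{3/2}\sqrt{a\mathcal E}\Big) \tag{14}$$

Write $\Phi(\sigma)=\chi^*\big(Bw(k+\sigma-\ell)+d(t(k+\sigma))\big)$. For $S\in[\ell_*-1;\ell_*]$, (11) gives

$$e^{-\Lambda T(S)}\chi^*X(k+S)=\chi^*X(k)+\int_0^Se^{-\Lambda T(\sigma)}\tau(w(k+\sigma))\,\Phi(\sigma)\,d\sigma$$

By (14) and Cauchy–Schwarz, replacing the kernel by $e^{-\Lambda\sigma}$ changes the right-hand side by at most

$$C\sqrt{a\mathcal E}\,\big(\sqrt{a\mathcal E}+\delta\big)\le C\sqrt a\,\delta$$

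The average over $S$ of the modulus of the left-hand side is at most $Ce^{-\lambda\ell_*}\sqrt{a\mathcal E}=C\sqrt a\,\delta$. Therefore

$$\int_{\ell_*-1}^{\ell_*}\Big|\chi^*X(k)+\int_0^Se^{-\Lambda\sigma}\Phi(\sigma)\,d\sigma\Big|\,dS\le C\sqrt a\,\delta \tag{15}$$

By causality, changing $\epsilon_k$ affects neither $X(k)$ nor $w(k+\sigma-\ell)$ for $\sigma\le\ell_*$. As a function of volume, $d$ changes only on $[k;k+1)$. The expression inside the modulus in (15) thus changes by a number of modulus

$$2\delta\,|\chi^*d_0|\,|1-e^{-\Lambda}|/|\Lambda|$$

This is a fixed positive multiple of $\delta$. For $a$ small, (15) cannot hold for both sequences, which proves the claim.

Now draw the signs independently and uniformly. Each $Y_k$ depends on finitely many of them, and exceeds $a\mathcal E$ with probability at least $1/2$. By the reverse Fatou lemma, there is a sign sequence for which this happens on a set of indices of upper density at least $1/2$. Finally,

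$$\sum_{\ell\le k\le k_1}Y_k\le C\int_0^{k_1+\ell_*}\big(|w|^2+|X|^2\big)\,ds$$

Dividing by $k_1$ and letting $k_1\to\infty$ gives $J\ge c\,\mathcal E$. ∎

*Remark 15.* The predictor is optimal up to a constant factor while $\delta e^{2\lambda D}$ is small. Beyond that range, the cost saturates at order $\delta$. This order is attained by smooth oscillations of amplitude of order $\sqrt\delta$, at a frequency bounded independently of $\delta$ and $\ell$.

In contrast, suppose that the pipe is ever uniformly at the set-point. The outlet then vanishes for at least a time $\ell/\max\phi$, during which one of the disturbances $\pm\delta d_0$ drives $|\chi^*x|$ to at least $c\delta(e^{\lambda\ell/\max\phi}-1)$. Past a fixed threshold, no input in $U$ prevents divergence. So, for fixed $\delta$ and a long enough pipe, every controller that rests at the set-point has infinite worst-case cost. This includes nominal receding horizon schemes started there. For constant $\phi$, the same argument applies to every content of the pipe and gives $V=\infty$.

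## 6. WORKED EXAMPLES

*The benchmark.* Take the plant of Clerget et al. (2018),

$$\ddot x-\dot x+x=u(r_u(t))$$

with set-point $x=u=3/2$. Let $\phi(u)=u$ and $U=[1;2]$. For $a=1$ and $b=2$, the averages in (4) are $4/3$ and $5/3$. Mixing the two couplings shows that the uniform law on $\{1,2\}$ forms by itself a renewable set for $K=[4/3;5/3]$. Every command within $1/6$ of the set-point is therefore delivered without dead time, in the sense of (3).

The eigenvalues are $(1\pm i\sqrt3)/2$, and $D=2\ell/3$. With the disturbance and cost of Section 5, written in deviation variables, $V(\delta,\ell)$ has order $\min(\delta^2e^{2\ell/3},\delta)$ for $\ell\ge1$ and small $\delta$.

*Independent flow and composition.* Let $u=(u_1,u_2)\in[0;1]\times[q_-;q_+]$ with $q_->0$, and take $\phi(u)=u_2$ and $g=y_1$. An interval $[v_-;v_+]\subset(0;1)$ is instantly reachable if and only if

$$\frac{v_+(1-v_-)}{v_-(1-v_+)}\le\Big(\frac{q_+}{q_-}\Big)^2$$

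Indeed, let $\bar y=\int y_1\,d\mu$. By (5),

$$\frac v{1-v}=\frac{\int y_1\tau(u)\,d\pi}{\int(1-y_1)\tau(u)\,d\pi}$$

which lies within a factor $q_+/q_-$ of $\bar y/(1-\bar y)$. Conversely, store the compositions $0$ and $1$ with mean $\bar y$, and choose the flow as a function of the outlet composition. This attains every value in that range, while the inlet composition keeps the same law.

*A true dead time.* For a stirred tank $\dot x=\phi(u)(y-x)$ with scalar $u$, we have $g=(\phi(u),\phi(u)y)$. At any $v\in\mathcal S$, (6) holds with $\alpha=(v_2,-v_1)$, $z=0$ and $\psi(y)=v_2-v_1y$. By Theorem 6, the feed rate and the feed composition cannot both be commanded instantly. Modulating the flow changes time averages at the outlet, but it cannot change the amount of a species in a given volume.

## 7. CONCLUSION

We have characterized when feedback can remove the dead time of a single hydraulic delay. For control-affine plants driven by the outlet value, the dependence of the delay on the input permits robust stabilization that a fixed delay forbids. For the linear plants of Section 5, it keeps the optimal closed-loop cost bounded as the pipe grows.

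The results rely on plug flow, on an instantaneous response of the flow rate, and on an accurate knowledge of the volume. Theorems 4 and 14 use bounded frequencies, whereas the controller of Theorem 11 switches faster at each pass. Natural next questions are networks of pipes, the best performance under axial diffusion, and receding horizon schemes that use a renewable set as terminal constraint.
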